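# Noiseless Privacy under Unlimited Adaptive Queries: How Fast Must a Database Change?

Claude

*Autonomous unpublished manuscript*

## Abstract

Noiseless privacy asks when exact answers can be published because the data are themselves uncertain. Its main weakness is composition: two safe answers can together reveal a record. Bhaskar et al. proposed to rely on turnover in the database. Their guarantee degrades with the total number of queries, and it draws only on entries that no second query ever sees.

We determine how much turnover is needed to answer an *unlimited* sequence of *adaptive* queries exactly. For large counting queries on $n$ records, the threshold is $\sqrt n$ replacements per query. Above it, random replacement protects every record. Below it, no replacement rule does. If records leave at random unobserved times, counts subject to a minimum-count rule are private with no assumption on the data, and we find the asymptotically exact privacy loss. Monotone boolean queries that are individually $\epsilon$-private have a sharp threshold, at a replaced fraction of $1/(2\log_2(1/\epsilon))$ per query. We also treat arbitrary queries with short answers, real-valued sums, and public replacement schedules. The main tools are a composition theorem with an optimal constant and a hypercontractive bound on what an adaptive analyst can learn.

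## 1 Introduction

Differential privacy [DMNS06] protects individuals by perturbing answers. Bhaskar, Bhowmick, Goyal, Laxman and Thakurta [BBG+11] asked whether the adversary's uncertainty about the data can do the same job. We use their notion in the additive form that has since become standard.

**Definition 1** (Noiseless privacy). *Distributions $P,Q$ are $(\epsilon,\delta)$-indistinguishable if $P(E)\le e^\epsilon Q(E)+\delta$ and $Q(E)\le e^\epsilon P(E)+\delta$ for all events $E$. A release is $(\epsilon,\delta)$-noiseless private for a record if the adversary's view, consisting of its auxiliary information and the release, has $(\epsilon,\delta)$-indistinguishable distributions under any two values of that record. We omit $\delta$ when it is zero.*

One large count over random data is private in this sense. Two counts that differ in a single person are not. Bhaskar et al. therefore introduced the *changing database model*, in which some entries are replaced between queries.

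**Live Registries:** Consider a registry that people continually join and leave. Its public interface reports the exact number of current members satisfying a predicate, unless that number is small. The interface runs indefinitely, and each query may depend on all earlier answers. On a frozen registry, the minimum-count rule is defeated by the classical tracker attack [DDS79]. On a live one, the population moves between the tracker's queries.

This leads to the question we answer: *how fast must a database change for exact answers to stay private, however many queries are asked?*

**Our Approach.** The composition theorem of [BBG+11] concedes to the adversary every entry seen by more than one query. If a random fraction $\lambda$ of the $n$ entries is replaced in each round, only about $\lambda^2n$ entries remain to protect a query.

Much more randomness is available. Reveal the whole database in rounds $t-1$ and $t+1$. About $2\lambda n$ entries were replaced in between, and for each of them the adversary does not know whether this happened before or after round $t$. These coin flips affect round $t$ only. We use them to change the target's value in all even rounds at once, and then in all odd rounds.

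**Our Results.** Let $T$ be the number of queries asked while the target is in the database, and let $k=\lambda n$. None of our bounds depends on the total number of queries.

- *Composition.* If the database evolves as a Markov chain and each query is private given the two neighbouring databases, the privacy parameter grows by a factor $\sqrt{2T}$ (Theorem 1). This factor is optimal, including the constant.
- *Counting queries.* Under random replacement, $k=O(\sqrt n\log(1/\delta)/\epsilon)$ gives $(\epsilon,\delta)$-noiseless privacy for large counts (Corollary 1). If $k=o(\sqrt n)$, a typical record can be exposed under every replacement rule (Theorem 5).
- *Arbitrary data.* If departures are random and unobserved, the registry above is private even when the records are arbitrarily correlated and the adversary knows all the other records (Theorem 4). An explicit attack matches the leading constant (Theorem 5).
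- *Boolean queries.* Monotone queries that are individually $\epsilon$-private, with no auxiliary information, compose when $\lambda$ is above $1/(2\log_2(1/\epsilon))$ and fail to compose below it (Theorem 2). Arbitrary queries with short answers compose if each tolerates the leakage of a random $1-\lambda$ fraction of the bits, with small enough $\delta$ (Theorem 3). This addresses the question in [BBG+11] of which boolean classes support multiple queries.
- *Sums and public schedules.* Turnover $\tilde O(\sqrt n)$ suffices for real-valued sums (Theorem 6). It also suffices for counts when the random replacement schedule is public. First-in-first-out replacement fails even at $k=n/2$ (Theorem 7).

For comparison, the bound of [BBG+11] is linear in the total number of queries. Even if one charges only the $T\approx1/\lambda$ queries in the target's stay and uses square-root composition, its $\lambda^2n$ entries protect counts only when $k\gg n^{2/3}$.

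**Future Work.** Our results need turnover between consecutive queries and say nothing about static databases. Theorem 7 shows that two public schedules with the same turnover can behave very differently, and a characterization of the safe ones is open.

**Related Works.** The closest result is Theorem 1 of [BBG+11]. Breutigam and Reischuk [BR26] recently obtained composition on static data by answering each query on its own part of a random partition. There the number of queries is bounded, and the answers are not exact for the whole database. Section 5 gives further comparisons and credits for the techniques.

## 2 Our privacy notion

To obtain exact constants we work with the Gaussian privacy of Dong, Roth and Su [DRS22], and convert to Definition 1 at the end. Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Put $G_\mu(p)=\Phi(\Phi^{-1}(p)+\mu)$, with $G_\mu(p)=1$ for $p\ge1$. This function is increasing and concave, vanishes at $0$, and satisfies $G_\mu\circ G_\nu=G_{\mu+\nu}$.

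**Definition 2** (Closeness). *Distributions $P,Q$ are $\mu$-close if $\mathbb E_P\psi\le G_\mu(\mathbb E_Q\psi)$ for every test $\psi$ with values in $[0,1]$. They are $(\mu,\delta)$-close if they are within total variation distance $\delta$ of $P'$ and $Q'$ respectively, for some $\mu$-close pair $P',Q'$.*

Replacing $\psi$ by $1-\psi$ shows that the definition is symmetric. We use three facts. The first is immediate from concavity, and the other two are from [DRS22].

- **(F1)** Closeness is preserved by a common randomized map. It is also preserved by mixing with common weights, in which case $\delta$ is averaged.
- **(F2)** Suppose that in two sequential experiments the conditional laws of step $j$ are $\mu_j$-close for every history. Then the joint laws are $(\sum_j\mu_j^2)^{1/2}$-close.
- **(F3)** For $0<\delta<1$, $\mu$-close laws are $(\mu^2/2+\mu\sqrt{2\ln(1/\delta)},\ \delta)$-indistinguishable.

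**Lemma 1.**

1. *If $P,H$ are $(\mu,\delta)$-close and $H,Q$ are $(\nu,\delta)$-close, then $P,Q$ are $(\mu+\nu,3G_\mu(\delta))$-close.*
2. *If $P,Q$ are $(\epsilon,\delta)$-indistinguishable, then they are $(\sqrt{2\pi}\,\epsilon,\delta)$-close.*

*Proof.* (1) Let $(P',H')$ and $(H'',Q')$ be the approximating pairs. A maximal coupling gives a randomized map $K$ that sends $H'$ to $H''$ and moves a point $x$ with probability $\psi(x)$, where $\mathbb E_{H'}\psi\le2\delta$. The image $P'K$ is $\mu$-close to $H''$, and hence $(\mu+\nu)$-close to $Q'$. Its distance from $P$ is at most $\delta+\mathbb E_{P'}\psi\le\delta+G_\mu(2\delta)\le3G_\mu(\delta)$.

(2) By [KOV15], we can write $P=(1-\delta)P'+\delta P''$ and $Q=(1-\delta)Q'+\delta Q''$, where $P',Q'$ are $(\epsilon,0)$-indistinguishable. The log-odds of any test under $P'$ and $Q'$ differ by at most $2\epsilon$. The derivative of $\ln(\Phi/(1-\Phi))$ at $z$ is at least $\phi(z)/(1-\Phi(|z|))\ge\sqrt{2/\pi}$. So the normal quantiles differ by at most $\sqrt{2\pi}\,\epsilon$. □

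**Changing databases.** One record is the *target*. In round $t$ it has a value $a_t$, which may be "absent", and the rest of the database is the *snapshot* $X_t$. The process $(X_t)$ depends neither on the target's values nor on the analyst.

In rounds $t=1,\dots,m$, the analyst chooses a query $f_t$ using its coins and the earlier answers, and receives $f_t(a_t,X_t)$. The *transcript* consists of the coins and the answers. We compare two trajectories $a,b$ of the target that agree outside a set $I$ of $T$ rounds. The horizon $m$ is arbitrary throughout.

In *random replacement at rate $\lambda$*, the snapshot has $n$ slots, initially filled independently from a distribution $D$. Between rounds, each slot independently receives a fresh sample with probability $\lambda$. We extend this stationary chain to all integer times. The target occupies one further slot. The adversary knows when the target arrives and leaves, and who else occupies that slot.

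**Definition 3.** *An interaction is $\nu$-private with slack $\eta$ if, for every permitted analyst and all such $a,b$, the two transcripts are $(\nu,3G_\nu(\eta))$-close.*

Cauchy–Schwarz gives $G_\nu(\eta)\le e^{\nu^2/2}\sqrt\eta$. Hence, by (F3), such an interaction is

$$(\epsilon,\ \delta+20\sqrt\eta)\text{-noiseless private whenever }\ \delta\le1/e\ \text{ and }\ \epsilon=2\nu\sqrt{\ln(1/\delta)}\le1.\tag{1}$$

**Composability.** Let $A$ be a random variable generated together with the snapshots, independently of the analyst's coins. Call $A$ *separating* if the snapshots are independent conditionally on $A$. For a Markov chain, the odd snapshots form a separating variable $A_0$ and the even snapshots form another, $A_1$. The law of $X_t$ given $A_{t\bmod2}$ is then its law given $X_{t-1}$ and $X_{t+1}$.

**Theorem 1** (Composition). *Let $A_0,A_1$ be separating. For $t\in I$, let $e_t(f)\in[0,1]$ be a function of the query $f$ and of $A_{t\bmod2}$ such that, conditionally on $A_{t\bmod 2}$, the laws of $f(a_t,X_t)$ and $f(b_t,X_t)$ are $(\mu,e_t(f))$-close. Suppose that $\mathbb E\,e_t(f_t)\le\delta$ for all $t\in I$, whenever the analyst is run on a trajectory that agrees in each round with $a$ or $b$. Then the interaction is $\mu\sqrt{2T}$-private with slack $T\delta$.*

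The approximating pairs are understood to be chosen measurably. In our applications they are explicit or the spaces are finite.

*Proof.* Let $I$ contain $T_0$ even rounds and $T_1$ odd rounds. Let $a'$ agree with $b$ in even rounds and with $a$ in odd rounds.

Condition on $A_0$ and on the analyst's coins. The snapshot $X_t$ is then independent of the earlier answers. So the runs on $a$ and $a'$ are sequential experiments whose steps have the same conditional laws, except at even $t\in I$.

At those steps, replace the two laws by their $\mu$-close approximations. By (F2), the modified experiments are $\mu\sqrt{T_0}$-close. By (F1), this remains true after averaging over $A_0$ and the coins.

Now couple each real experiment with its modification, step by step. If they agree before step $t$, they separate at step $t$ with conditional probability at most $e_t(f_t)$. Hence they separate with total probability at most $\sum_{t\in I}\mathbb E\,e_t(f_t)\le T\delta$, the expectations being taken in the real experiment.

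The transcripts on $a$ and $a'$ are therefore $(\mu\sqrt{T_0},T\delta)$-close. The same argument with $A_1$ shows that those on $a'$ and $b$ are $(\mu\sqrt{T_1},T\delta)$-close. Apply Lemma 1(1) and $\sqrt{T_0}+\sqrt{T_1}\le\sqrt{2T}$. □

The analyst never sees $A_0$ or $A_1$; they appear only in the analysis. Note also that the hypothesis concerns the adaptively chosen query $f_t$. An analyst might steer towards a query for which the current database is exceptional. The next section measures how well this can be done.

## 3 Boolean queries

In this section the entries are uniform bits under random replacement at rate $\lambda\in(0,1)$. The target is a bit, $\rho=1-\lambda$, and every query has at most $M\ge2$ possible answers.

### 3.1 Handling adaptivity

Put

$$\beta=\frac{\ln M}{2\ln(1/\rho)}\le\frac{\ln M}{2\lambda},\qquad \Psi(x)=x\left(\frac{e\ln(1/x)}{\beta}\right)^{\beta}\quad\text{for }0<x\le e^{-\beta}.$$

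Set $\Psi(0)=0$, and $\Psi(x)=1$ for $x>e^{-\beta}$. With $q=\ln(1/x)/\beta\ge1$, we have $\Psi(x)=x^{1-(1+\ln q)/q}$. So for every $\gamma>0$ there is $c>0$ such that, for $0<x<1$,

$$\lambda\ge\frac{(1+\gamma)\ln M}{2\ln(1/x)}\quad\Longrightarrow\quad\Psi(x)\le x^{c}.\tag{2}$$

On a static database, $t$ answers can inflate the probability of a rare event by a factor $M^t$. Under turnover the inflation is bounded uniformly in $t$.

**Lemma 2.** *Fix a trajectory and the analyst's coins, and let $Y$ be the first $t$ answers. For each possible value $y$, let $u_y:\{0,1\}^n\to[0,1]$ have mean at most $\delta$ under the uniform distribution. Then $\mathbb E\,u_Y(X_t)\le\Psi(M\delta)$.*

*Proof.* All norms are taken under the uniform distribution. Define

$$h_y(x)=\Pr[Y=y\mid X_t=x],\qquad Z_t(q)=\sum_y\|h_y\|_q,$$

so that $Z_0(q)=1$. Let $S_\rho$ be the transition operator of the chain. Suppose the history $y$ of length $t-1$ leads to the query $f_y$. The Markov property and reversibility give

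$$h_{(y,v)}(x)=\mathbf 1[f_y(a_t,x)=v]\,(S_\rho h_y)(x).$$

These indicators partition the cube into at most $M$ parts. By Hölder's inequality, $\sum_v\|h_{(y,v)}\|_q\le M^{1-1/q}\|S_\rho h_y\|_q$.

The hypercontractive inequality [Bon70] states that $\|S_\rho h\|_{1+w}\le\|h\|_{1+\rho^2w}$ for $w\ge0$. Therefore

$$\ln Z_t(1+w)\le\frac{w}{1+w}\ln M+\ln Z_{t-1}(1+\rho^2w).$$

We iterate this inequality, using

$$\sum_{j\ge1}\frac{\rho^{2j}w}{1+\rho^{2j}w}\le\int_0^\infty\frac{\rho^{2s}w}{1+\rho^{2s}w}\,ds=\frac{\ln(1+w)}{2\ln(1/\rho)},$$

and obtain $Z_t(q)\le M^{1-1/q}q^\beta$. A second application of Hölder's inequality gives

$$\mathbb E\,u_Y(X_t)=\sum_y\mathbb E[h_yu_y]\le Z_t(q)\,\delta^{1-1/q}\le q^\beta(M\delta)^{1-1/q}.$$

If $0<M\delta\le e^{-\beta}$, take $q=\ln(1/(M\delta))/\beta$. Otherwise the claim is trivial. □

### 3.2 The No Auxiliary Information Setting

The simplest audit checks each query alone, against an adversary who knows nothing. For monotone queries this audit is enough above a sharp turnover rate. Put

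$$\lambda^*(\epsilon)=\frac1{2\log_2(1/\epsilon)}.$$

**Theorem 2** (Monotone queries). *Fix $\gamma\in(0,1)$ and let $0<\epsilon<1$. Allow any monotone boolean query that, taken alone on a uniform database, is $\epsilon$-noiseless private for every entry.*

1. *If $\lambda\ge(1+\gamma)\lambda^*(\epsilon)$, the transcripts on $a$ and $b$ are within total variation distance $T\epsilon^{c}$, where $c=c(\gamma)>0$.*
2. *Suppose $\lambda\le(1-\gamma)\lambda^*(\epsilon)$ and $\epsilon$ is small enough in terms of $\gamma$. For all large $n$, some analyst learns the target's bit with probability at least $1-\gamma$, although only one of its queries depends on the target.*

*Proof of (1).* Say that the target is *pivotal* for $f$ at $x$ if $f(0,x)\ne f(1,x)$. By monotonicity, the probability of this is $\Pr[f(1,X)=1]-\Pr[f(0,X)=1]$. Privacy bounds this difference by $(e^\epsilon-1)/(e^\epsilon+1)\le\epsilon/2$.

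Run the analyst on $a$ and $b$ with the same coins and snapshots. The runs can first differ only in a round $t\in I$ where the target is pivotal. Apply Lemma 2 at time $t-1$ to

$$u_y(x)=\Pr[\text{the target is pivotal for }f_y\text{ at }X_t\mid X_{t-1}=x].$$

Each round of $I$ contributes at most $\Psi(\epsilon)$, and (2) finishes the proof. □

*Proof of (2).* The analyst will find an event of prior probability $o(\epsilon)$ that holds with high probability for the current snapshot. It then asks a query that reveals the target on that event.

Decreasing $\epsilon$ only restricts the analyst, so assume $\lambda=(1-\gamma)\lambda^*(\epsilon)$. Choose $K=2^s$, and put

$$w=\sqrt{(2-\gamma)\ln K},\qquad\theta=w+4,\qquad p_0=1-\Phi(\theta).$$

Since $Kp_0=K^{\gamma/2-o(1)}$ as $K\to\infty$, we can fix $K=K(\gamma)$ with $p_0<\gamma/2$ and $\Phi(\theta)^K\le1/\theta$.

Let $J=\lceil\lambda^{-2}\rceil$. Divide the slots into $JK+1$ equal blocks, discarding any remainder. The *score* of a block is its standardized number of ones. As $n\to\infty$ with $\lambda$ fixed, the scores converge to independent stationary standard Gaussian Markov chains with one-step correlation $\rho$.

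The analyst will use finitely many boolean combinations of linear threshold tests on the scores, so we may compute in this limit. Conditioning on one non-target bit does not change the limit, and both answers to each query will have positive limiting probability. Thus, for large $n$, each query is $\epsilon$-private for all non-target entries.

*Preparation.* The analyst runs stages $j=J,J-1,\dots,1$. Each stage lasts $s$ rounds and uses its own $K$ blocks. It is a binary search: ask whether some block in the first half of the remaining candidates has score above $\theta$, keep that half if so, and otherwise keep the second half. These queries are monotone.

Let $U_j$ be the score of the selected block in the last round of stage $j$. The $U_j$ are independent and identically distributed, and $\mathbb EU_j^2\le K$. If the scores were frozen, the search would find a score above $\theta$ whenever one exists, and would otherwise end at a fixed block. The mean selected score would then be at least $\theta(1-1/\theta)-1=w+2$. As $\lambda\to0$, the scores within a stage converge to frozen ones. By uniform integrability, $\mathbb EU_j\ge w+1$ for small $\lambda$.

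*The last query.* Let $t$ be the round after stage 1, and put

$$\alpha_j=\rho^{(j-1)s+1},\qquad V=\sum_{j=1}^J\alpha_j^2=\frac{1+o(1)}{2s\lambda}\quad(\lambda\to0).$$

Let $g_j$ be the round-$t$ score of the block selected in stage $j$, and let $g_0$ be that of the unused block. With $W=\sum_{j\ge1}\alpha_jg_j$, ask the monotone query

$$f=[g_0>\theta]\ \vee\ \big(a_t\wedge[W\ge wV]\big).$$

On a uniform database, with the selected blocks held fixed, $W$ has law $\mathcal N(0,V)$. It reaches $wV$ with probability at most

$$e^{-w^2V/2}=\epsilon^{(1-\gamma/2+o(1))/(1-\gamma)}=o(\epsilon).$$

The target therefore changes $\Pr[f=1]$ by $o(\epsilon)$, while both answers have probability at least the constant $p_0$. So $f$ is a permitted query.

In the actual interaction, $g_j=\alpha_jU_j+\sqrt{1-\alpha_j^2}\,\xi_j$ with independent standard normal $\xi_j$. Hence $\mathbb EW\ge(w+1)V$ and $\operatorname{Var}W\le(K+1)V$. By Chebyshev's inequality, $W\ge wV$ except with probability $(K+1)/V=o(1)$. The answer equals $a_t$ except with probability $p_0+o(1)<\gamma$. □

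At the threshold a typical stay is $T=O(\log(1/\epsilon))$. So, as $\epsilon\to0$, the adversary's advantage passes from nearly zero to nearly one across $\lambda^*$.

### 3.3 Handling Auxiliary Information

Without monotonicity the audit must be stronger, since the queries $\mathrm{Maj}(X)$ and $a\oplus\mathrm{Maj}(X)$ together leak the target. It is enough to audit each query against an adversary who knows as many entries as survive one round. This is because, for bits, two neighbouring snapshots reveal no more than such a leak.

**Lemma 3.** *Let $\mathcal Aux$ reveal each bit of $X_t$ independently with probability $1-\lambda$. From $\mathcal Aux$ alone one can sample a pair whose joint law with $X_t$ is that of $(X_{t-1},X_{t+1})$.*

*Proof.* Treat the coordinates independently, and put $\theta=\lambda/2$. If the bit $x$ is revealed, output $(x,x)$. Otherwise output $(0,0)$ and $(1,1)$ with probability $\theta/2$ each, and $(0,1)$ and $(1,0)$ with probability $(1-\theta)/2$ each.

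Given $x$, the output is $(x,x)$ with probability $1-2\theta+\theta^2$, is $(1-x,1-x)$ with probability $\theta^2$, and is each unequal pair with probability $\theta(1-\theta)$. This is the law of two independent flips of probability $\lambda/2$, as required. □

**Theorem 3** (Arbitrary queries). *Allow any query with at most $M$ answers that, taken alone, is $(\epsilon,\delta)$-noiseless private for the target under the auxiliary information of Lemma 3. Then the interaction is $2\epsilon\sqrt{\pi T}$-private with slack $T\,\Psi(2M\delta)$.*

*Proof.* Fix a permitted query $f$. Let $d(f)$ be the least number such that, given $\mathcal Aux$, the two answer laws are $(\epsilon,d(f))$-indistinguishable. For each of the two inequalities in Definition 1, the least additive term for the joint laws is the average of the least additive terms for the conditional laws. So $\mathbb E\,d(f)\le2\delta$.

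By Lemma 3, the law of $X_t$ given its neighbours is a mixture of its laws given $\mathcal Aux$. By Lemma 1(2) and (F1), Theorem 1 applies with

$$\mu=\sqrt{2\pi}\,\epsilon,\qquad e_t(f)=\mathbb E[d(f)\mid X_{t-1},X_{t+1}].$$

Put $u_y(x)=\mathbb E[e_t(f_y)\mid X_{t-1}=x]$, which has mean at most $2\delta$. Given $X_{t-1}$, the snapshot $X_{t+1}$ is independent of the first $t-1$ answers $Y$. Hence $\mathbb E\,e_t(f_t)=\mathbb E\,u_Y(X_{t-1})\le\Psi(2M\delta)$ by Lemma 2. □

For fixed $\lambda$ and $M$, unlimited adaptivity thus multiplies the slack only by a power of $\log(1/\delta)$. The queries in Theorem 2(2) are $(0,\epsilon/2)$-private even given all other entries. So for $M=2$, the rate $\lambda\approx1/(2\log_2(1/\delta))$ at which Theorem 3 becomes nontrivial is asymptotically optimal.

## 4 Real queries

We now turn to counts and sums, for which the adaptive query can be handled directly. Throughout this section $\lambda\le1/2$.

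### 4.1 Counting queries

The following lemma is a discrete form of the maximum principle behind Caffarelli's contraction theorem [Caf00].

**Lemma 4.** *Let $Z$ have a positive mass function $p$ on $\mathbb Z$, and put $r_j=\ln(p_{j-1}/p_j)$. Suppose $|r_j|\le\epsilon_0\le1/2$ and $0\le r_{j+1}-r_j\le\kappa$ for all $j$. Then $Z$ and $Z+1$ are $\sqrt{\kappa/(1-2\epsilon_0^2)}$-close.*

*Proof.* Put $F_j=\Pr[Z\le j]$, $z_j=\Phi^{-1}(F_j)$ and $\Delta_j=z_j-z_{j-1}$. The likelihood ratio is monotone, so the optimal tests are randomized thresholds. By concavity of $G_\mu$, the two laws are $(\sup_j\Delta_j)$-close.

Lemma 1(2) gives $\Delta_j\le\sqrt{2\pi}\,\epsilon_0$. Moreover,

$$\epsilon_0\ge\ln\frac{1-F_{j-1}}{1-F_j}=\int_{z_{j-1}}^{z_j}\frac{\phi(z)}{1-\Phi(z)}\,dz\ge z_{j-1}\Delta_j.$$

So $\Delta_j\to0$ as $j\to\infty$, and symmetrically as $j\to-\infty$. The supremum $\Delta$ is therefore attained at some $j$.

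Let $h(x)=\Phi(x+\Delta)-\Phi(x)$. At $x=z_{j-1}$ we have $p_j=h(x)$, and maximality gives $p_{j\pm1}\le h(x\pm\Delta)$. Since $h(x)=\phi(x)\int_0^\Delta e^{-xu-u^2/2}du$, the second derivative of $\ln h$ equals $-1$ plus the variance of a law on $[0,\Delta]$. It is thus at most $-1+\Delta^2/4$. Consequently

$$\kappa\ge\ln\frac{p_j^2}{p_{j-1}p_{j+1}}\ge\Delta^2(1-\Delta^2/4)\ge\Delta^2(1-2\epsilon_0^2).\qquad□$$

**Lemma 5.** *For every $\gamma>0$ there is $c>0$ such that, if $B\sim\mathrm{Bin}(R,1/2)$ with $R\ge1$, then $B$ and $B+1$ are $(2(1+\gamma)/\sqrt R,\ 2e^{-cR})$-close.*

*Proof.* Fix a small $\theta>0$, and let $R$ be large. On the window $|j-R/2|\le\theta R$, the binomial ratios $r_j=\ln(j/(R-j+1))$ satisfy

$$|r_j|\le5\theta,\qquad0\le r_{j+1}-r_j\le\frac1j+\frac1{R-j}\le\frac4{R(1-4\theta^2)}.$$

Keep the binomial masses on the window, and extend them by holding $r_j$ constant on each side. The new tails decay geometrically, with ratio at most $e^{-3\theta}$. By Hoeffding's inequality, both the old and the new tails have mass $O(e^{-\theta^2R}/\theta)$. Normalize and apply Lemma 4, with $\theta$ small in terms of $\gamma$. The finitely many remaining values of $R$ are covered by decreasing $c$. □

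We will combine this lemma with Theorem 1 in the following form.

> **(★)** Suppose that, given $A_{t\bmod2}$ and the query, the answer is a function of a sum of three terms: the target's contribution, which is $0$ or $1$; some independent fair coins; and an independent remainder. Suppose that in each round of $I$, except with probability $\eta$, either there are at least $R$ coins or the answer does not depend on the target. Then the interaction is $(1+\gamma)\sqrt{8T/R}$-private with slack $T(\eta+2e^{-cR})$.

Besides random replacement, we consider the registry from the introduction. In the *departure model*, records arrive at fixed times and have arbitrary fixed contents. The analyst knows these times and all contents except the target's. Before each round, after that round's arrivals, every record other than the target leaves independently with probability $\lambda$. Departures are not announced.

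**Theorem 4** (Counting queries). *For every $\gamma>0$ there is $c>0$ such that each of the following interactions is $\nu$-private with slack $3Te^{-c\lambda N}$.*

1. *The entries are uniform bits under random replacement. Each query is $g_0(a_t)+\sum_ig_i(X_{t,i})$, where the $g_i$ are $\{0,1\}$-valued and at least $N$ of $g_1,\dots,g_n$ are nonconstant. Here $\nu=(1+\gamma)\sqrt{8T/(\lambda(1-\lambda)N)}$.*
2. *The database follows the departure model. Each query is an arbitrary predicate, which may use identities. The answer is the larger of $N$ and the number of present records satisfying it. Here $\nu=(1+\gamma)\sqrt{4T/(\lambda(1-\lambda)N)}$.*

*Proof.* (1) Use the odd and even snapshots as $A_0,A_1$. Given both neighbours, the coordinates of $X_t$ are independent, and those where the neighbours differ are fair coins. Given everything up to round $t-1$, and hence given $f_t$, each coordinate differs between the neighbours independently with probability $\lambda(1-\lambda/2)$. The number of coins in the sum therefore dominates $\mathrm{Bin}(N,\lambda(1-\lambda))$. Apply the Chernoff bound and (★), with a smaller $\gamma$.

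(2) Let $\tau$ be the round before which a record leaves. Let $A_0$ reveal all odd snapshots. For each record whose $\tau$ is even, let $A_0$ also reveal $\tau$, independently with probability $\lambda$. Define $A_1$ symmetrically.

Take $t$ even. Call a record *eligible* if it was present in round $t-1$ or arrives for round $t$. Its presence in round $t$ is left undecided by $A_0$ in exactly two cases: $\tau=t$ and this was not revealed, or $\tau=t+1$. Each case has probability $\lambda(1-\lambda)$. An undecided record is therefore a fair coin. The records are independent and each is undecided in at most one round, so $A_0$ is separating. The same holds for $A_1$ and odd $t$.

Let $K$ be the number of eligible non-target records satisfying the predicate. If $K<N$, the answer is $N$ whatever the target contributes. If $K\ge N$, the number of coins, given the past, is $\mathrm{Bin}(K,2\lambda(1-\lambda))$. Again apply the Chernoff bound and (★). □

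A predicate may ignore any record. Part (2) therefore also covers additional deletions chosen adaptively by the adversary.

**Corollary 1.** *There is an absolute constant $C$ with the following property. Let $\epsilon\le1$ and $\delta\le1/e$, and consider Theorem 4(1) with $N\ge n/2$. If $k=\lambda n\ge C\sqrt n\ln(1/\delta)/\epsilon$, then the whole transcript is $(\epsilon,\delta)$-noiseless private for every record.*

*Proof.* The target's stay is geometric and independent of the other slots. It exceeds $T=\lceil\ln(3/\delta)/\lambda\rceil$ with probability at most $\delta/3$. For shorter stays, $\nu=O(\sqrt{n\ln(1/\delta)}/k)$, and the slack is at most $(\delta/60)^2$ when $C$ is large. Apply (1) with $\delta/3$. □

Both the rate $\sqrt n$ and the constant in Theorem 4(2) are optimal.

**Theorem 5** (Lower bounds).

1. *Let a database of $n$ uniform bits evolve by any rule, public or secret, that is independent of the values and replaces at most $k$ records per round in expectation by fresh uniform bits. Using $O(\sqrt n)$ counting queries in which every entry's predicate is nonconstant, an analyst can learn a uniformly chosen record with error probability $O(k/\sqrt n)$.*
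2. *In Theorem 4(2), let $\lambda\to0$ and $T\to\infty$ with $4T/(\lambda N)\to\nu^2\in(0,\infty)$. For some arrivals and some analyst, the transcripts are at total variation distance at least $2\Phi(\nu/2)-1-o(1)$.*

*Proof.* (1) Let $T$ be even. For $T$ rounds, count the ones among the other records. Add the target's bit $x$ in even rounds and $1-x$ in odd rounds. From the answers $y_t$, form $\sum_{j\le T/2}(y_{2j}-y_{2j-1})$.

The target leaves during these rounds with probability at most $kT/n$. Otherwise it contributes $(2x-1)T/2$ to this statistic. Given the schedule, the other records contribute a sum of independent bits with coefficients in $\{0,\pm1\}$. The coefficients sum to zero, and at most $kT$ of them are nonzero in expectation. By Chebyshev's inequality, the sign of the statistic gives $x$ with total error at most $kT/n+k/T$. Take $T\approx\sqrt n$.

(2) Choose the arrivals so that the expected number of other records present is always within $1$ of $N+N^{2/3}$. Since $T=O(N)$, the Chernoff bound shows that this number stays above $N$ for $T$ rounds with probability $1-o(1)$. We may therefore ignore the minimum-count rule.

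Count all other records. Count the target in even rounds if its bit is $1$, and in odd rounds if its bit is $0$. The target contributes $\pm(T-1)$ to

$$\sum_{t=2}^T(-1)^t(y_t-y_{t-1}).$$

The rest is a known constant plus independent terms in $\{0,\pm1\}$, one per record. A term is nonzero only if its record leaves in these rounds. The total variance is thus $\sigma^2\le(1+o(1))\lambda NT$, so $(T-1)/\sigma\ge\nu/2-o(1)$.

Compare the statistic with the mean of the non-target part. Under either value of the bit, this test errs with probability at most $1-\Phi(\nu/2)+o(1)$. This follows from the Berry–Esseen theorem if $\sigma\ge\sqrt T$, and from Chebyshev's inequality otherwise. □

The quantity $2\Phi(\nu/2)-1$ is the largest possible distance between $\nu$-close laws. So in this regime no adaptive analyst does asymptotically better than the alternating attack, and the factor $\sqrt{2T}$ in Theorem 1 cannot be reduced by any constant.

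### 4.2 Sums of functions of database entries

An exact real number can encode every coin flip, so the coins alone do not protect real-valued sums. We use the roughly $\lambda^2n$ entries seen by a single query to smooth the fine structure of the answer. The roughly $\lambda n$ coins still supply the variance.

Call a random variable *$\Lambda$-smooth* if it has a density whose variation, as a function on $\mathbb R$, is at most $\Lambda$. Such a density is bounded by $\Lambda/2$, and its characteristic function is bounded by $\Lambda/|\theta|$. In this subsection, constants depend only on $\Lambda$.

**Lemma 6.** *There are $c,C>0$ with the following property. Let $Z$ be a sum of independent $[0,1]$-valued variables, with $\operatorname{Var}Z=V\ge C$. Suppose at least $C\ln V$ summands are $\Lambda$-smooth. Then $Z$ and $Z+\Delta$ are $(2/\sqrt V,e^{-cV})$-close whenever $|\Delta|\le1$.*

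*Proof.* Let $p$ be the density of $Z$. For $|\tau|\le1/10$, let $p_\tau(z)=e^{\tau z-\ell(\tau)}p(z)$ be the tilted density, with mean $m_\tau=\ell'(\tau)$ and variance $V_\tau=\ell''(\tau)$. Tilting keeps the summands independent and changes each law by a factor between $e^{-1/10}$ and $e^{1/10}$. Hence $0.9V\le V_\tau\le1.2V$, and the smooth summands remain $2\Lambda$-smooth.

Let $\chi$ be the centred characteristic function of $p_\tau$. For $|\theta|\le1$, the bound $\cos u\le1-u^2/3$ on $[-1,1]$, applied to the symmetrized summands, gives $|\chi(\theta)|\le e^{-\theta^2V_\tau/3}$.

For $|\theta|\ge1$, each smooth summand contributes a factor of modulus at most $\min(1-c_1,2\Lambda/|\theta|)$, with $c_1>0$. To see the first bound, note that the set of $z\in[0,1]$ for which $\theta z$ lies within $\eta$ of a given phase modulo $2\pi$ has measure at most $5\eta$. For $\eta=1/(10\Lambda)$, this set has probability at most $1/2$. Using the second bound for four summands and the first for the others, we get $\int_{|\theta|\ge1}\theta^2|\chi|\le V^{-2}$ when $C$ is large.

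Now apply Fourier inversion to $p_\tau$ and its first two derivatives at $m_\tau$, substituting $\theta=u/\sqrt{V_\tau}$. The central limit theorem and dominated convergence give, uniformly as $V\to\infty$,

$$p_\tau(m_\tau)=\frac{1+o(1)}{\sqrt{2\pi V_\tau}},\qquad p_\tau'(m_\tau)=o(V^{-1}),\qquad p_\tau''(m_\tau)=-\frac{1+o(1)}{V_\tau\sqrt{2\pi V_\tau}}.$$

Thus $(\ln p)'(m_\tau)=-\tau+o(1)$ and $(\ln p)''(m_\tau)=-(1+o(1))/V_\tau$.

The points $m_\tau$ fill an interval. Keep $\ln p$ on this interval, and continue it along its tangent lines outside. At the endpoints $\tau=\pm1/10$,

$$\tau m_\tau-\ell(\tau)=\int_0^\tau sV_s\,ds\ge V/250.$$

So the old tails have mass $O(e^{-V/250})$ by the Chernoff bound. The new tails do too, since $p(m_\tau)=e^{\ell(\tau)-\tau m_\tau}p_\tau(m_\tau)$ and the slopes are $\mp1/10+o(1)$.

After normalization, the new density is log-concave. Its logarithm has slope at most $1/8$ in absolute value and second derivative at least $-2/V$. For $\Delta\ne0$, condition on the residue modulo $\Delta$, whose law is unchanged by the shift. On each residue class, apply Lemma 4 with $\epsilon_0=1/8$ and $\kappa=2/V$, and then use (F1). □

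**Theorem 6** (Sums). *Consider random replacement with any distribution $D$. Allow queries $g_0(a_t)+\sum_ig_i(X_{t,i})$, where all the $g_i$ take values in $[0,1]$, and $g_i(X)$ with $X\sim D$ is $\Lambda$-smooth for at least $N\ge2$ indices $i\ge1$. There are $c,C>0$ such that, if $\lambda^2N\ge C\ln N$, the interaction is $C\sqrt{T/(\lambda N)}$-private with slack $3Te^{-c\lambda^2N}$.*

*Proof.* Let $A_0$ reveal the odd snapshots. For each slot and each even $t$, let it also reveal the number of replacements between rounds $t-1$ and $t+1$. Define $A_1$ symmetrically. If this number is $0$, the entry in round $t$ is known. If it is $1$, the entry is a fair choice between its two neighbours. If it is $2$, the entry is a fresh sample. These choices are independent, so both variables are separating.

Condition on the past and on $f_t$, and fix $N$ smooth indices. Each has two replacements with probability $\lambda^2$. With probability at least $\lambda(1-\lambda)\ge\lambda/2$, it has one replacement and its two neighbouring $g_i$-values differ by at least $1/(2\Lambda)$. In that case its conditional variance is at least $1/(16\Lambda^2)$.

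By the Chernoff bound, except with probability $2e^{-\lambda^2N/8}$, the conditional sum over these indices has at least $\lambda^2N/2$ smooth summands, and variance between $\lambda N/(64\Lambda^2)$ and $N$. Apply Lemma 6, add the remaining independent summands using (F1), and apply Theorem 1. □

For $N\ge n/2$, the argument of Corollary 1 shows that $k=O(\sqrt n\log(n/\delta)/\epsilon)$ suffices.

### 4.3 Public schedules

In a workforce, the adversary may know exactly who joins and leaves, so that only the values are uncertain. Let the values be independent samples from $D$, and publish the entire schedule in advance. An *anonymous count* applies one predicate $q$ with $\operatorname{Var}_Dq\ge\sigma^2>0$ to all non-target records. It may still single out the target, whose contribution is an arbitrary bit.

**Theorem 7** (Public schedules).

1. *Suppose the schedule comes from random replacement, and fix $I$. Except with probability $(2T/\lambda)e^{-\lambda^2n/32}$ over the schedule, adaptive anonymous counts are $12\sqrt{T/(\sigma^2\lambda n)}$-private with slack $3Te^{-c\sigma^2\lambda n}$, for an absolute constant $c>0$.*
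2. *Suppose $n=Lk$ for an integer $L\ge2$, and the $k$ oldest records are replaced in each round. Then $O(n/\eta)$ anonymous counts, only one of which depends on the target, reveal its bit with error probability at most $\eta$.*

*Proof.* (1) Call two records *$t$-twins* if they first appear in rounds $t$ and $t+1$ and last appear in the same round $u$. For $1\le u-t\le1/\lambda$, each slot independently holds a record of the first kind with probability $\lambda^2(1-\lambda)^{u-t}\ge\lambda^2/4$. The same lower bound holds for the second kind.

By the Chernoff and union bounds, except with the stated probability, there are at least $\lambda^2n/8$ records of each kind for all $t\in I$ and all such $u$. So for each $t\in I$ we can fix at least $\lambda n/16$ disjoint pairs of $t$-twins. Pairs belonging to different rounds of the same parity are automatically disjoint.

Regard the snapshots as multisets of values. Let $A_0$ reveal the unordered pair of values of each chosen pair with $t$ even, and the values of all remaining records. Which value of a pair arrived first is then a fair coin, and it affects only snapshot $t$. So $A_0$ is separating. Define $A_1$ symmetrically.

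The query in round $t$ is independent of the values of the $t$-twins, which appear in no earlier snapshot. Its predicate takes different values on each pair independently, with probability at least $2\sigma^2$. Hence there are at least $\sigma^2\lambda n/16$ coins, except with probability $e^{-\sigma^2\lambda n/64}$. Apply (★) with $\gamma=1/20$.

(2) Use one fixed predicate, and let $C_t$ be its count among the records arriving in round $t$. Renumber the rounds so that the target contributes its bit $x$ in round $0$, and nothing in other rounds. Since $L\ge2$, the answers satisfy

$$y_{iL}-y_{iL-1}=C_{iL}-C_{(i-1)L}+x\,\mathbf 1[i=0].$$

Summing over $-j<i\le j$ gives $x+C_{jL}-C_{-jL}$. For $j=1,\dots,H$, these are independent unbiased estimates of $x$, each of variance at most $k/2$. Rounding their average errs with probability at most $2k/H$. Take $H=\lceil2k/\eta\rceil$, which uses at most $2HL=O(n/\eta)$ rounds. □

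The streaming model is listed in [BBG+11] among the settings covered by its composition theorem. When at most half of the window is replaced, however, no entry is unique to an interior query, so that theorem gives no guarantee. Part (2) shows that no bound independent of the horizon is possible there.

## 5 Related Works

**Comparison to noiseless and distributional privacy.** Exact sums were studied by Duan [Dua09] and by Bhaskar et al. [BBG+11]. The definition was developed further as coupled-worlds privacy [BGKS13] and Pufferfish privacy [KM14]. Grining and Klonowski [GK17] treat a single sum of dependent data. Desfontaines et al. [DMKB19] treat thresholded counts under partial knowledge, and bound composition in terms of the dependence between releases. Composition in the Pufferfish framework is studied in [BHG+26]. To our knowledge, no earlier work identifies a turnover threshold for unlimited adaptive exact queries.

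**Comparison to differential privacy on changing data.** Mechanisms for growing databases [CKLT18] and for Markov data [SWC17] add noise. Age-dependent privacy [ZWBH22] protects a person's *current* state because that state drifts away from old releases. Here the target's value need not change at all, and it stays protected after the target leaves.

Li, Qardaji and Su [LQS12] showed that secret sampling followed by suppression of small counts makes one release differentially private. Theorem 4(2) extends this phenomenon to unlimited adaptive releases from one slowly changing population, without resampling.

**Techniques.** Binomial noise goes back to [DKM+06]. Isolating the useful part of other people's randomness is the idea of the privacy blanket [BBGN19], and secret participation times are used for amplification in [BKM+20]. Conditioning on alternate sites of a Markov field is Besag's coding device [Bes74]. Lemma 2 combines the hypercontractive view of information decay [AG76] with change-of-measure arguments from adaptive data analysis [DFH+15, EGI21]; its quantity $Z_t(q)$ is a form of Sibson's mutual information. The attacks in Theorem 5 are repeated versions of the differencing attacks of [DDS79].
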